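# Beyond the Information Gain: A Regret Lower Bound for Cauchy Spectral Mixture Kernels in Four or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Bayesian optimization are usually expressed through the maximum information gain $\Gamma(T)$ of the kernel, with $\sqrt{T\Gamma(T)}$ as the benchmark for cumulative regret after $T$ experiments. We show that this benchmark cannot be reached for the Gaussian–Cauchy spectral mixture kernel of CatBOX. We consider worst-case regret over a ball of the reproducing kernel Hilbert space, with Gaussian noise and fixed nondegenerate hyperparameters that include a Cauchy component. With $d\ge4$ continuous parameters, every policy incurs regret

$$\Omega\big(T^{3/4}(\log T)^{(d-1)/2}(\log\log\log T)^{1/4}\big).$$

This exceeds $\sqrt{T\Gamma(T)}$ by an unbounded factor and is within a factor $(\log T)^{1/4}$ of an upper bound. The same separation holds for every product Matérn kernel of smoothness $\nu$ when $d>2+1/(2\nu)$. The proof confines the policy to a finite set of experiments, on which a hidden optimum produces signals at many widely separated heights. The result is asymptotic, and the exact order of the additional factor remains open.

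## 1 Introduction

When experiments are expensive, as in catalyst screening, it matters how many of them an optimizer must spend on poor conditions. Bayesian optimization selects experiments with a Gaussian process surrogate, whose kernel determines this cost. The CatBOX method [1] extends the spectral mixture kernel of Wilson and Adams [2] with Cauchy components, which represent rough responses, and couples it to a Hamming kernel for categorical choices.

The usual route from a kernel to a guarantee passes through the maximum information gain $\Gamma(T)$ [3]. For Cauchy mixtures in $d$ continuous dimensions, [1] reports

$$\Gamma(T)=O\big(T^{\frac{d+1}{d+2}}(\log T)^{2d-1}\big),\qquad R_T=O\big(T^{\frac{2d+3}{2d+4}}\sqrt{d(\log T)^{2d+1}}\big).$$

We ask how far such a regret bound can be lowered in the standard worst-case model.

Earlier work follows two directions. The first gives policies with regret $\sqrt{T\Gamma(T)}$ up to logarithmic factors [4–6], along with sharp estimates of $\Gamma(T)$ [7]. The second gives lower bounds, initially for particular kernels [8, 9]. The closest work is by Ma and Scarlett [10]. They prove an $\Omega(\sqrt{T\Gamma(T)/\log T})$ bound for all non-constant continuous kernels on compact domains, and an $\Omega(\sqrt{T\Gamma(T)})$ bound under a growth condition. They also show that $\sqrt{T\Gamma(T)}$ is the exact order for several isotropic families, including Matérn kernels with $\nu<2$. The Cauchy kernel instead has product form, and its functions have dominating mixed smoothness. Ding, Tuo and Zhang [11] give upper bounds on the final optimality gap for that class.

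None of these kernel lower bounds exceeds the order $\sqrt{T\Gamma(T)}$. In linear bandits, specially structured action sets can be harder than their dimension suggests (see, for example, [12]). For a fixed stationary kernel on a cube, however, the remaining logarithms in the upper bounds could plausibly be artifacts of a union bound.

Here we show that they cannot be removed entirely. For Cauchy mixtures with $d\ge4$, and for product Matérn kernels with $d>2+1/(2\nu)$, the ratio of the minimax regret to $\sqrt{T\Gamma(T)}$ tends to infinity. We know of no earlier example among commonly used stationary kernels.

## 2 Results

### 2.1 Overview of the Bounds

Let $R_T^*$ be the minimax expected cumulative regret over the unit ball of the reproducing kernel Hilbert space (RKHS), under Gaussian noise of fixed variance $\sigma^2>0$. Our results concern kernels of *product smoothness* $\nu$, defined in Section 4.1. They include every stationary kernel on $[0,1]^d$ whose spectral density lies between two positive multiples of $\prod_\ell(1+\xi_\ell^2)^{-\nu-1/2}$. Put

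$$\mathcal R(T)=T^{\frac{\nu+1}{2\nu+1}}(\log T)^{\frac{d-1}{2}}.$$

**Theorem 1.** *Let $k$ have product smoothness $\nu>0$. There are constants $c,C>0$, depending on $k,d,\nu,\sigma$, such that the following hold for all sufficiently large $T$.*

*(a) If $d>2+\frac1{2\nu}$, then*

$$R_T^*\ge c\,\mathcal R(T)\,(\log\log\log T)^{\frac{\nu}{2\nu+1}}.$$

*(b) For every $d\ge1$,*

$$\sqrt{T\Gamma(T)}\le C\,\mathcal R(T),\qquad R_T^*\le C\,\mathcal R(T)\,(\log T)^{\frac{\nu}{2\nu+1}}.$$

Part (a) is the contribution of this paper. Part (b) follows from standard arguments and is included for comparison. For products of Matérn-3/2 or Matérn-5/2 kernels, the condition in (a) is $d\ge3$.

The CatBOX kernel is

$$k=\lambda k_{gc}k_u+(1-\lambda)(k_{gc}+k_u),\qquad \lambda\in[0,1],$$

where $k_{gc}$ is the Gaussian–Cauchy mixture and $k_u$ is the exponentiated Hamming kernel. We call its hyperparameters *nondegenerate* if it has at least one Cauchy component, the mixture weights and Cauchy scales are positive, the Gaussian covariances are positive definite, and the Hamming weights are nonnegative.

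**Corollary 2.** *For the CatBOX kernel with fixed nondegenerate hyperparameters, $d\ge4$, and all sufficiently large $T$,*

$$c(\log\log\log T)^{1/4}\le\frac{R_T^*}{T^{3/4}(\log T)^{(d-1)/2}}\le C(\log T)^{1/4}.$$

*Moreover, $R_T^*/\sqrt{T\Gamma(T)}\to\infty$.*

In this model the best exponent of $T$ is therefore $3/4$, rather than $(2d+3)/(2d+4)$. No acquisition rule attains regret $O(\sqrt{T\Gamma(T)})$.

### 2.2 The Hard Instances

**Signals at many heights.** We hide a peak of height about $\varepsilon$ in a finite array of experiments. Away from its center, the peak produces signals at $L$ very different heights, each with the same budget of squared signal. The usual Kullback–Leibler argument adds these $L$ contributions. We prove that a policy cannot combine them: the number of repetitions it gives an experiment is well matched to only a bounded number of heights. This gains a factor $L$ in sample complexity. The intuition comes from the search for a rare biased population, where an unknown bias increases the cost [13, 14].

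**A set of experiments that produces these signals.** Dyadic boxes of the relevant volume come in about $(\log T)^{d-1}$ shapes, and a peak of small norm draws on a constant fraction of them. We group the shapes into blocks of $L$ different sizes. We then place the experiments so that each block's contribution almost vanishes outside one cluster. The size of the block sets the height of its signal.

**A penalty for all other experiments.** Experiments outside this set could reveal the peak sooner. We make them expensive with a known background function that is maximal exactly on the set. The background is a sum of functions of two coordinates, and its norm is small when $d>2+1/(2\nu)$.

## 3 Discussion

Information gain does not determine the minimax regret up to constants through the formula $\sqrt{T\Gamma(T)}$, even for exponential kernels. The formula is exact for $e^{-\|x-x'\|_2}$ in every dimension [10]. By Theorem 1, it fails for $e^{-\|x-x'\|_1}$ when $d\ge4$.

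We have not determined the exact order of $R_T^*$, and we do not know whether the dimension condition is necessary. The triple logarithm has no numerical significance at laboratory budgets. Its role is to exclude a general theorem with rate $O(\sqrt{T\Gamma(T)})$.

The lower bound applies to every policy, including those that refit hyperparameters or use trust regions. It concerns worst-case cumulative regret. It makes no claim about objectives drawn from the Gaussian process prior, or about the final optimality gap.

## 4 Methods

### 4.1 Problem Statement

Let $\mathcal X=\mathcal X_u\times[0,1]^d$, where $\mathcal X_u$ is a finite set of categorical configurations, possibly a singleton. A possibly randomized policy chooses $X_t\in\mathcal X$ from the past data and observes $Y_t=f(X_t)$ plus independent $N(0,\sigma^2)$ noise. Define

$$R_T^*=\inf_{\text{policy}}\ \sup_{\|f\|_k\le1}\mathbb E\sum_{t=1}^T\big(\max f-f(X_t)\big),$$

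$$\Gamma_\rho(T)=\sup_{x_1,\dots,x_T}\tfrac12\log\det\big(I+\rho^{-1}[k(x_t,x_{t'})]\big),\qquad \Gamma(T)=\Gamma_{\sigma^2}(T).$$

For $g$ on $\mathbb R^d$, let

$$\|g\|_{\rm mix}^2=\int|\hat g(\xi)|^2\prod_{\ell=1}^d(1+\xi_\ell^2)^{\nu+1/2}\,d\xi.$$

The kernel $k$ has **product smoothness $\nu$** if the following hold.

- **(A1)** Every $g$ with $\|g\|_{\rm mix}<\infty$, viewed as a function on $\mathcal X$ that ignores the category, satisfies $\|g\|_k\le C\|g\|_{\rm mix}$.
- **(A2)** For every $f$ in the RKHS, each slice $f(x_u,\cdot)$ has an extension $g$ with $\|g\|_{\rm mix}\le C\|f\|_k$.

We use two standard facts. First, for a stationary kernel with positive spectral density $S$, the squared RKHS norm on the cube is the minimum of $\int|\hat g|^2/S$ over extensions $g$ [15, Chapter 10]. Second, $\|f\|_{k'}\le C\|f\|_k$ for all $f$ in the RKHS of $k$ if and only if $k\preceq C^2k'$, where $\preceq$ is the positive semidefinite order [16].

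Throughout, $\operatorname{avg}$ is a uniform average, and $C$ may change from line to line. The lower bound uses only (A1).

### 4.2 Continuous Search Space: Dyadic Bumps

Fix $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$ and $\int\varphi^2\ge1/2$. A dyadic box $D\subset[0,1)^d$ of *shape* $j\in\mathbb Z_{\ge0}^d$ has side lengths $2^{-j_\ell}$. Its *level* is $|j|=\sum_\ell j_\ell$. Let $\phi_D$ be the function $\prod_\ell\varphi(y_\ell)$ transported affinely to $D$.

**Lemma 3.** *For finite sums, $\|\sum_Da_D\phi_D\|_{\rm mix}^2\le C\sum_Da_D^2|D|^{-2\nu}$.*

*Proof.* First let $d=1$ and $\alpha=\nu+1/2$. Let $u_j$ be the part of the sum at level $j$, and let $A_j$ be the Euclidean norm of its coefficients. Then $\|u_j\|_{H^t}\le C_t2^{(t-1/2)j}A_j$. For integers $t\ge0$ this follows from disjointness of supports, and for real $t\ge0$ from Hölder's inequality. For $j\le j'$,

$$|\langle u_j,u_{j'}\rangle_{H^\alpha}|\le\|u_j\|_{H^{2\alpha}}\|u_{j'}\|_{L^2}\le C2^{-\alpha(j'-j)}(2^{\nu j}A_j)(2^{\nu j'}A_{j'}).$$

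Summing proves the case $d=1$. The general case is the $d$-fold Hilbert tensor power of this bounded operator. ∎

### 4.3 A Finite Search Problem with Many Signal Heights

Fix integers $L\ge1$, $q_1\ge4^L$, and $q_{i+1}=q_i^6$ for $i<L$. Take a set of indices $B$, called *blocks*, with $q_i$ blocks of *class* $i$. For a block of class $i$, put $M_B=M_i=4^Lq_i$.

An *array* is a finite set

$$\mathcal A=\mathcal I\times\prod_B\{0,\dots,M_B-1\}.$$

We write $x=(a,\omega)$ and call $a$ the *label* of $x$. The *line* $c_B(x)$ consists of the $M_B$ points obtained by varying $\omega_B$ alone. For $\varepsilon>0$, put

$$h_i=\frac{\varepsilon}{Lq_i},\qquad w=q_iM_ih_i^2=\frac{4^L\varepsilon^2}{L^2}.$$

An *$\varepsilon$-star at $x$* is a function on $\mathcal A$ with values in $[0,h_i]$ on $c_B(x)\setminus\{x\}$ for each block $B$ of class $i$. It is zero everywhere else, including at $x$.

**Proposition 4.** *Let the noise variance be one, and let $\pi:\mathcal X\to\mathcal A$ be measurable. For $x\in\mathcal A$, let $g_x=\bar g_x\circ\pi+e_x$, where $\bar g_x$ is an $\varepsilon$-star at $x$. Fix a policy and a function $b$. Let $P_0$ and $P_x$ be the laws of the history under $b$ and $b+g_x$. Suppose that $\kappa\in(0,1)$ and*

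$$wT\le\kappa|\mathcal A|,\qquad \operatorname{avg}_x\mathbb E_0\sum_te_x(X_t)^2\le3^{-L}.\tag{1}$$

*Then*

$$\operatorname{avg}_xP_x\Big(\sum_tg_x(X_t)^2>10L\Big)\le23\kappa^{1/3}+o(1),$$

*where the last term depends only on $\kappa$ and $L$, and vanishes as $L\to\infty$.*

The proof uses a truncated second moment, as in minimax testing [17]. We apply it to each line separately in order to control adaptive sampling.

*Proof.* Subtracting $b$ from the observations, we may assume $b=0$. Let $y_t=\pi(X_t)$, and let $N(y)$ count the rounds with $y_t=y$. Put $N_i=\sqrt{q_i}/w$. Then

$$M_iN_ih_i^2=q_i^{-1/2},\qquad h_i^{-2}=\frac{4^Lq_i^2}{w}\le N_{i+1},\qquad N_{i+1}\ge2N_i.\tag{2}$$

Call round $t$ *$i$-early* if the number of visits to $y_t$, up to and including round $t$, is at most $N_i$.

**Step 1: bounds valid for every history.** For a line $c$ of class $i$, define

$$J_c=h_i^2\,\#\{t:y_t\in c,\ t\text{ is }i\text{-early}\},$$

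$$F_c=\min\big(1,\ h_i^2\,\#\{t:y_t\in c,\ t\text{ is not }i\text{-early}\}\big).$$

By (2), both lie in $[0,1]$. Each point lies on $q_i$ lines of class $i$, each with $M_i$ points. Hence

$$\operatorname{avg}_x\sum_BJ_{c_B(x)}\le\frac{LwT}{|\mathcal A|}\le\kappa L.\tag{3}$$

Similarly,

$$\operatorname{avg}_x\sum_BF_{c_B(x)}\le\frac{w}{|\mathcal A|}\sum_y\ \sum_{i:N_i<N(y)}\min\big(h_i^{-2},N(y)\big)\le3\kappa.\tag{4}$$

For the last inequality, let $i^*$ be the largest index in the inner sum. Its term is at most $N(y)$. By (2), the other terms total at most $\sum_{i<i^*}N_{i+1}\le2N_{i^*}\le2N(y)$.

**Step 2: an auxiliary law.** Let $\mu_x^0(t)=\bar g_x(y_t)$ if, for some $i$, the point $y_t$ lies on a class-$i$ line through $x$ and $t$ is $i$-early. Otherwise let $\mu_x^0(t)=0$. Set

$$\mu_x(t)=\mu_x^0(t)\,\mathbf 1\Big\{\sum_{t'\le t}\mu_x^0(t')^2\le L\Big\}.$$

Let $Q_x$ be the law of the history when observation $t$ has mean $\mu_x(t)$.

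For any sequence $\mu(t)$ determined by $X_1,\dots,X_t$, write

$$\Lambda(\mu)=\exp\sum_t\big(\mu(t)Y_t-\mu(t)^2/2\big).$$

Then $\mathbb E_0\Lambda(\mu)=1$, $dQ_x/dP_0=\Lambda(\mu_x)$, and

$$\Lambda(\mu)\Lambda(\mu')=\Lambda(\mu+\mu')\exp\sum_t\mu(t)\mu'(t).\tag{5}$$

In particular, $\mathbb E_0\Lambda(\mu)^2\le e^L$ whenever $\sum_t\mu(t)^2\le L$ on every history.

**Step 3: change of measure along a line.** We claim that, for a line $c$ of class $i$ and any function $F$ of the history with values in $[0,1]$,

$$\operatorname{avg}_{x\in c}\mathbb E_{Q_x}F\le2e\,\mathbb E_0F+\frac{e^L}{M_i}+e^{-\sqrt{q_i}/8}.\tag{6}$$

Split $\mu_x=\mu_x'+\mu_x''$, where $\mu_x'$ retains the rounds with $y_t\in c$. By (2), $\sum_t\mu_x'(t)^2\le q_i^{-1/2}$. Under $Q_x$, the variables $Y_t-\mu_x(t)$ are conditionally standard normal, and

$$\log\Lambda(\mu_x')=\sum_t\mu_x'(t)\big(Y_t-\mu_x(t)\big)+\tfrac12\sum_t\mu_x'(t)^2.$$

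The exponential martingale bound gives $Q_x(\Lambda(\mu_x')>e)\le e^{-\sqrt{q_i}/8}$. Since $\Lambda(\mu_x)=\Lambda(\mu_x')\Lambda(\mu_x'')$,

$$\mathbb E_{Q_x}F\le e\,\mathbb E_0[\Lambda(\mu_x'')F]+e^{-\sqrt{q_i}/8}.$$

Let $B$ be the direction of $c$. A point outside $c$ on a line through $x$ has the same coordinate $\omega_B$ as $x$. Thus, for distinct $x\in c$, the sequences $\mu_x''$ have disjoint supports on every history.

By (5), $Z=\operatorname{avg}_{x\in c}\Lambda(\mu_x'')$ therefore has mean one and variance at most $e^L/M_i$ under $P_0$. Finally,

$$ZF\le2F+(Z-2)_+\le2F+(Z-1)^2/4,$$

which proves (6).

The error terms in (6), summed over all blocks, are at most

$$L(e/4)^L+\sum_{q\ge4^L}qe^{-\sqrt q/8}=o(1).$$

Combining (6) with (3) and (4) gives

$$\operatorname{avg}_x\mathbb E_{Q_x}\sum_BJ_{c_B(x)}\le2e\kappa L+o(1),\qquad \operatorname{avg}_x\mathbb E_{Q_x}\sum_BF_{c_B(x)}\le6e\kappa+o(1).\tag{7}$$

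**Step 4: return to the true law.** Put $\zeta=\kappa^{2/3}$ and $\Delta_x(t)=g_x(X_t)-\mu_x(t)$. Let $E_x$ be the event $\sum_t\Delta_x(t)^2\le4\zeta$. This event holds whenever

$$\sum_BJ_{c_B(x)}\le L,\qquad \sum_BF_{c_B(x)}<\zeta,\qquad \sum_te_x(X_t)^2\le\zeta.$$

Indeed, the first condition gives $\mu_x=\mu_x^0$. Since $\zeta<1$, the second gives $\sum_t(\bar g_x(y_t)-\mu_x^0(t))^2<\zeta$.

By Cauchy–Schwarz, Markov's inequality and (1), the third condition fails with average $Q_x$-probability at most $(e^L3^{-L}/\zeta)^{1/2}=o(1)$. With (7), this gives

$$\operatorname{avg}_xQ_x(E_x^c)\le2e\kappa+6e\kappa/\zeta+o(1).$$

Let $P_x'$ be the law with observation means

$$\mu_x(t)+\Delta_x(t)\,\mathbf 1\Big\{\sum_{t'\le t}\Delta_x(t')^2\le4\zeta\Big\}.$$

Its density agrees with that of $P_x$ on $E_x$, and $\mathrm{KL}(P_x'\|Q_x)\le2\zeta$. Pinsker's inequality gives $P_x(E_x^c)\le Q_x(E_x^c)+\sqrt\zeta$. Hence

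$$\operatorname{avg}_xP_x(E_x^c)\le(8e+1)\kappa^{1/3}+o(1).$$

On $E_x$ we have $\sum_tg_x(X_t)^2\le2L+8\zeta\le10L$. ∎

### 4.4 Placing the Array in the Cube

Fix a power of two $C_1\ge8d^3$.

**Proposition 5.** *Let $d\ge2$, let $m$ be a sufficiently large power of two, and put $n=4dC_1m$ and $s=m^{d-1}$. There exist $L\asymp\log\log n$, an array $\mathcal A_0$ with $L$ classes and size $2^{n-8d}4^Ls/L$, points $p(x)\in[0,1)^d$, and functions*

$$G_x=\sum_{|D|=2^{-n}}a_{x,D}\phi_D\qquad(x\in\mathcal A_0)$$

*with the following properties.*

1. *$\sum_Da_{x,D}^2\le1/s$, $|G_x|\le1$, and $G_x$ is $C2^n$-Lipschitz.*
2. *$\operatorname{avg}_xG_x(p(x))\ge2^{-d-2}$.*
3. *There are $1$-stars $\bar G_x$ at $x$ such that $\sum_x\big(G_x(p(y))-\bar G_x(y)\big)^2\le2$ for every $y\in\mathcal A_0$.*
4. *The first coordinates of the points $p(x)$ are separated by at least $2^{1-6n}$ modulo one.*

*Proof.* All asymptotic notation in this proof refers to $n\to\infty$.

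**Step 1: blocks of shapes.** Let $L$ be the largest power of $2^{d-1}$ not exceeding $\frac14\log_2\log_2n$. Put

$$r=mL^{-1/(d-1)},\qquad t_i=4^{L6^{i-1}},\qquad q_i=t_i^{d-1},\qquad r_i=r/t_i.$$

These $q_i$ satisfy the requirements of Section 4.3. Since $L6^L=o(\log n)$, we have $q_L=n^{o(1)}$, $M_L=n^{o(1)}$ and $r_L=n^{1-o(1)}$. All these quantities are powers of two.

Identify a shape of level $n$ with its first $d-1$ coordinates. Divide $[C_1m,2C_1m)^{d-1}$ into $L$ cubes of side $C_1r$. Divide the $i$th of these into $q_i$ cubes of side $C_1r_i$.

Each small cube defines a block $B$ of class $i$. Let $j^B$ be the shape at its center, and put $r_B=r_i$. The block consists of the shapes obtained by adding $\{0,\dots,r_B-1\}^{d-1}$ to the first $d-1$ coordinates of $j^B$. The blocks are disjoint, and

$$|B|=\frac{s}{Lq_i},\qquad \sum_B|B|=s.$$

For every coordinate $\ell\le d$ we have $j^B_\ell\ge C_1m$, and $|j_\ell-j^B_\ell|\le dr_B$ for all $j\in B$.

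Distinct centers satisfy $\|j^B-j^{B'}\|_\infty\ge C_1(r_B+r_{B'})/2$ and have equal coordinate sums. So, for every ordered pair $B\ne B'$, some $\ell$ satisfies

$$j^B_\ell-j^{B'}_\ell\ge4d^2(r_B+r_{B'}).\tag{8}$$

A *$B$-cell* is a dyadic box of shape $j^B-dr_B(1,\dots,1)$. It has volume $2^{-n+d^2r_B}$. Every box whose shape belongs to $B$ lies in a single $B$-cell.

The product $\prod_BM_B$ is a power of two of size at most $2^{n^{o(1)}}$. We can therefore choose the label set so that $\mathcal A_0$ has the stated size. The number of lines in direction $B$ is then

$$|\mathcal A_0|/M_B=2^{n-8d}|B|.\tag{9}$$

**Step 2: the points.** Number the blocks by $\iota(B)=0,1,\dots$. Define $z_B\in\mathbb R^d$ by

$$-\log_2z_{B,\ell}=j^B_\ell+2d^2r_B+\iota(B)\log_2(4M_L).$$

The first two terms are multiples of $r_L$. For large $n$, the number of blocks times $\log_2(4M_L)$ is at most $r_L$. Thus, in each coordinate, the values $z_{B,\ell}$ for different blocks differ by factors of at least $4M_L$. For integers $|v_B|<M_B$, not all zero, it follows that

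$$\tfrac12\max_{B:v_B\ne0}z_{B,\ell}\le\Big|\sum_Bv_Bz_{B,\ell}\Big|<\tfrac12.\tag{10}$$

Draw independent uniform points $u_a\in[0,1)^d$, one for each label. For $x=(a,\omega)$, define modulo one

$$p(x)=u_a+\sum_B\omega_Bz_B,\qquad p^B(x)=p(x)-\omega_Bz_B.$$

The point $p^B(x)$ depends only on the line $c_B(x)$. We claim that

$$\text{if }x,y\text{ share a label and }y\notin c_B(x),\text{ then }p^B(x),\,p^B(y)\text{ lie in different }B\text{-cells.}\tag{11}$$

Indeed, $x$ and $y$ differ in some $\omega_{B'}$ with $B'\ne B$. In the coordinate supplied by (8),

$$-\log_2z_{B',\ell}\le j^{B'}_\ell+(2d^2+1)r_{B'}\le j^B_\ell-dr_B-2.$$

By (10), the distance between $p^B(x)$ and $p^B(y)$ in this coordinate exceeds the side of a $B$-cell.

**Step 3: the functions.** This step uses the rank argument behind classical lower bounds for optimal designs [18]. Let $\psi_B(y)$ be the vector $(\phi_D(y))_D$, indexed by the boxes with shapes in $B$. Put $\Sigma_B=\int\psi_B\psi_B^{\mathsf T}$. Then $\|\psi_B(y)\|^2\le|B|$ and $\operatorname{tr}\Sigma_B\ge2^{-d}|B|$.

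Two intersecting boxes of level $n$, with shapes $j$ and $j'$, overlap in volume $2^{-n-\|j-j'\|_1/2}$. Since $\sum_{v\in\mathbb Z}2^{-|v|/2}<6$,

$$\|\Sigma_B\|_F^2=\iint\langle\psi_B(y),\psi_B(y')\rangle^2\,dy\,dy'\le\sum_{j,j'\in B}2^{-n-\|j-j'\|_1/2}\le6^d|B|2^{-n}.$$

Fix $x$. Let $\Pi$ be the orthogonal projection onto the span of the vectors $\psi_B(p^B(y))$ for which $y$ has a different label from $x$. Set

$$\theta_{x,B}=(I-\Pi)\psi_B(p^B(x)).$$

The point $p^B(x)$ is uniform and independent of $\Pi$, whose rank is bounded by (9). Using $\operatorname{tr}(\Pi\Sigma_B)\le\sqrt{\operatorname{rank}\Pi}\,\|\Sigma_B\|_F$, we obtain

$$\mathbb E\|\theta_{x,B}\|^2\ge\big(2^{-d}-(6/256)^{d/2}\big)|B|\ge2^{-d-1}|B|.\tag{12}$$

Each vector $\psi_B(y)$ is supported on the boxes inside one $B$-cell, so $\Pi$ acts separately on each cell. Hence $\theta_{x,B}$ is supported on the boxes inside the cell of $p^B(x)$. Together with (11), this gives

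$$\langle\theta_{x,B},\psi_B(p^B(y))\rangle=\|\theta_{x,B}\|^2\,\mathbf 1\{y\in c_B(x)\}\qquad(y\in\mathcal A_0).\tag{13}$$

Call a $B$-cell *crowded* if it contains $p^B(y)$ for more than $2^{(d^2+2)r_B}$ elements $y$. The expected count in the cell of $p^B(x)$ is at most

$$M_B+|\mathcal A_0|2^{-n+d^2r_B}\le2^{(d^2+1)r_B}.$$

That cell is therefore crowded with probability at most $2^{-r_L}$. When it is crowded, replace $\theta_{x,B}$ by zero. This preserves (13) and costs only $o(|B|)$ in (12).

Now define

$$G_x=\frac1s\sum_B\langle\theta_{x,B},\psi_B(\cdot)\rangle,\qquad H_x=\frac1s\sum_B\|\theta_{x,B}\|^2\in[0,1].$$

Let $\bar G_x$ equal $\|\theta_{x,B}\|^2/s$ on $c_B(x)\setminus\{x\}$, and zero elsewhere. It is a $1$-star, because $\|\theta_{x,B}\|^2\le|B|=s/(Lq_i)$.

**Step 4: verification.** Write $|\cdot|_{\mathbb T}$ for distance to the nearest integer. For any two points, at most two boxes of each shape contribute to the difference of their feature vectors. Thus

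$$\|\psi_B(y)-\psi_B(y')\|\le C\sqrt{|B|}\max_{j\in B,\ \ell\le d}2^{j_\ell}|y_\ell-y'_\ell|_{\mathbb T}.\tag{14}$$

Property 1 follows from (14) and $\|\theta_{x,B}\|^2\le|B|$.

Fix $y\in\mathcal A_0$. By (14) and the definition of $z_B$,

$$\big|\langle\theta_{x,B},\psi_B(p(y))-\psi_B(p^B(y))\rangle\big|\le C|B|M_L2^{(d-2d^2)r_B}.$$

The left side vanishes unless $p^B(x)$ lies in an uncrowded cell containing $p(y)$ or $p^B(y)$. This leaves at most $2\cdot2^{(d^2+2)r_B}$ values of $x$. Its Euclidean norm as a function of $x$ is therefore at most

$$C|B|M_L2^{(d+1-3d^2/2)r_B}\le C|B|M_L2^{-3r_L}.$$

Sum over $B$, divide by $s$, and apply (13). Uniformly in $y$ and in the random points,

$$\sum_x\big(G_x(p(y))-\bar G_x(y)-H_x\mathbf 1\{x=y\}\big)^2=o(1).$$

This proves property 3 and shows that $G_x(p(x))=H_x+o(1)$.

By (10), distinct points with the same label have first coordinates at distance at least $2^{-2n-1}$. Since $|\mathcal A_0|\le2^{2n}$, a union bound over pairs with different labels gives property 4 with probability $1-o(1)$.

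Finally, $\operatorname{avg}_xH_x$ lies in $[0,1]$ and has expectation at least $2^{-d-1}-o(1)$. Some outcome therefore satisfies properties 2 and 4 together. ∎

### 4.5 Confining the Experiments: Proof of Theorem 1(a)

Dividing the observations by $\sigma$, we may assume unit noise and an RKHS ball of radius $1/\sigma$. By (A1), it suffices to use functions that ignore the category and have $\|\cdot\|_{\rm mix}$ below a small fixed constant.

**Parameters.** The dimension condition is equivalent to

$$2\delta:=\frac{\nu}{2\nu+1}-\frac1{2(d-1)}>0.$$

Apply Proposition 5 with the largest $m$ for which $2^{(8+12\nu)n}\le T^{\delta/2}$. Then

$$s\asymp(\log T)^{d-1},\qquad L\asymp\log\log\log T.$$

Fix $\kappa$ by $23\kappa^{1/3}=2^{-d-3}$. For a small constant $c_1\in(0,1)$, let $K$ be the largest power of two such that

$$W:=2^nK^{d-1}\le c_1(T/L)^{1/(2\nu+1)}.$$

Define $\varepsilon$ by

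$$\varepsilon^2=\frac{2^{-8d}\kappa LsW}{T},\qquad\text{so that}\qquad\varepsilon\asymp\sqrt s\,(L/T)^{\nu/(2\nu+1)}.\tag{15}$$

**The peaks.** Cut each of the coordinates $2,\dots,d$ into $K$ equal parts. Index the resulting tiles by $v=(v_2,\dots,v_d)\in\{0,\dots,K-1\}^{d-1}$. The set $\mathcal A$ of pairs $z=(v,x)$ with $x\in\mathcal A_0$ is an array, with $v$ included in the label. Put

$$\tilde p(z)=\Big(p_1(x),\frac{v_2+p_2(x)}K,\dots,\frac{v_d+p_d(x)}K\Big),$$

$$g_z(y)=\varepsilon\,G_x(y_1,Ky_2-v_2,\dots,Ky_d-v_d).$$

Here $G_x$ is zero outside the unit cube, so $g_z$ is supported inside tile $v$. Let $\bar g_z(v',x')=\varepsilon\bar G_x(x')\mathbf 1\{v'=v\}$, which is an $\varepsilon$-star at $z$.

By (15), $wT=\kappa|\mathcal A|$. The boxes used by $g_z$ are dyadic and have volume $1/W$. Lemma 3 therefore gives

$$\|g_z\|_{\rm mix}^2\le C\varepsilon^2W^{2\nu}/s\le Cc_1^{2\nu+1}.$$

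This is as small as required once $c_1$ is small.

**The background.** Put $\eta=2^{-6n}$ and $\beta=\varepsilon T^\delta$. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$ and $0\le\chi(t)\le(1-t^2)_+$. Let $\chi_\eta(t)=\sum_{h\in\mathbb Z}\chi((t+h)/\eta)$, and define

$$b(y)=\beta\Big(\frac1{d-1}\sum_{\ell=2}^d\ \sum_{x\in\mathcal A_0}\chi_\eta\big(y_1-p_1(x)\big)\,\chi_\eta\big(Ky_\ell-p_\ell(x)\big)-1\Big).$$

Extend $b$ from the cube by multiplying this formula by a fixed smooth product cutoff. Each summand is then a product of univariate functions. Their $H^{\nu+1/2}$ norms are at most $C\eta^{-\nu-1/2}$ in coordinate $1$, at most $C(K/\eta)^{\nu+1/2}$ in coordinate $\ell$, and at most $C$ elsewhere. Since $K^{\nu+1/2}\le T^{1/(2(d-1))}$,

$$\|b\|_{\rm mix}\le C\beta\,2^{(8+12\nu)n}K^{\nu+1/2}\le T^{-\delta/2+o(1)}.$$

Thus $b$ and all the functions $b+g_z$ are admissible for large $T$.

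Use the distance

$$\varrho(y,y')=\max\big(|y_1-y_1'|_{\mathbb T},\ K|y_2-y_2'|_{\mathbb T},\dots,K|y_d-y_d'|_{\mathbb T}\big).$$

Let $\pi(y)\in\mathcal A$ index a nearest point $\tilde p(z)$, with ties broken in a fixed order. Let $\varrho(y)\le1/2$ be the distance to that point. Then

$$b(\tilde p(z))=0,\qquad b(y)\le-\frac\beta d\,\varrho(y)^2.\tag{16}$$

To see this, note that by property 4 at most one $x$ contributes to $b(y)$. This gives the equality. If no $x$ contributes, then $b(y)=-\beta$. Otherwise all $d-1$ products are at most one, and at least one contains a factor bounded by $1-\varrho(y)^2$.

**Checking the error condition.** Fix a policy. If its expected regret on $b$ exceeds $\varepsilon T$, the theorem follows from (15). Otherwise (16) gives

$$\mathbb E_0\sum_t\varrho(X_t)^2\le d\,T^{1-\delta}.\tag{17}$$

Write $g_z-\bar g_z\circ\pi=e_z'+e_z''$, where

$$e_z'(y)=g_z(y)-g_z(\tilde p(\pi(y))),\qquad e_z''(y)=g_z(\tilde p(\pi(y)))-\bar g_z(\pi(y)).$$

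The function $g_z$ vanishes near the boundary of the cube and is $C\varepsilon2^n$-Lipschitz for $\varrho$. For fixed $y$, the error $e_z'(y)$ is nonzero for at most two tiles. By (15) and (17),

$$\operatorname{avg}_z\mathbb E_0\sum_te_z'(X_t)^2\le CK^{1-d}\varepsilon^24^nT^{1-\delta}\le CLs\,8^nT^{-\delta}\le T^{-\delta/2+o(1)}.$$

Property 3 gives, on every history,

$$\operatorname{avg}_z\sum_te_z''(X_t)^2\le\frac{2\varepsilon^2T}{|\mathcal A|}=2\kappa L^24^{-L}.$$

Both bounds are $o(3^{-L})$. Hence (1) holds for large $T$.

**The regret.** For $z=(v,x)$, (16) gives $\max(b+g_z)\ge\varepsilon G_x(p(x))$ and $b\le0$. On the event $\sum_tg_z(X_t)^2\le10L$, Cauchy–Schwarz shows that the regret is at least

$$T\varepsilon G_x(p(x))-\sqrt{10LT}.$$

Regret is always nonnegative, and $G_x\le1$. Proposition 4 and property 2 therefore bound the expected regret, averaged over $z$, from below by

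$$T\varepsilon\big(2^{-d-2}-2^{-d-3}-o(1)\big)-\sqrt{10LT}.$$

By (15), $\sqrt{LT}=o(T\varepsilon)$ and $T\varepsilon\asymp\mathcal R(T)L^{\nu/(2\nu+1)}$. This proves Theorem 1(a). ∎

### 4.6 Information Gain and the Upper Bound: Proof of Theorem 1(b)

We first use the eigenvalue argument of [19]. Multiply the extension in (A2) by a smooth product cutoff and periodize it with period 3. This shows that

$$k(x,x')\preceq C\,\mathbf 1\{x_u=x_u'\}\sum_{h\in\mathbb Z^d}\prod_\ell(1+|h_\ell|)^{-2\nu-1}\,e^{2\pi i\,h\cdot(x_c-x_c')/3},$$

where $x_c$ is the continuous part of $x$. The number of $h$ with $\prod_\ell(1+|h_\ell|)\le z$ is $O(z\log^{d-1}(2z))$. Hadamard's inequality in feature space, followed by summation over dyadic $z$, gives

$$\Gamma_\rho(T)\le C\sum_h\log\Big(1+\frac{CT}{\rho\prod_\ell(1+|h_\ell|)^{2\nu+1}}\Big)\le C(T/\rho)^{\frac1{2\nu+1}}\log^{d-1}(2+T/\rho).\tag{18}$$

This proves the first assertion.

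For the second, we use the batched elimination policy of [6] with regularizer $\rho=\log T$. By (A2), functions in the unit ball are uniformly bounded and uniformly Hölder continuous. We may therefore restrict to a grid of size polynomial in $T$, at a total cost $O(1)$.

Phase $i$ has $T_i=2^i$ rounds and uses only its own data. Each round samples the surviving point of largest posterior variance $V$, computed with regularizer $\rho$. Posterior variances decrease, and the sum of $\log(1+V/\rho)$ at the successive sampled points is at most $2\Gamma_\rho(T_i)$. At the end of the phase, (18) therefore gives at every surviving point

$$V\le C\rho\,\Gamma_\rho(T_i)/T_i\le C\tau_i^2,\qquad \tau_i=(\rho/T_i)^{\frac{\nu}{2\nu+1}}(\log T)^{\frac{d-1}2}.$$

Given the earlier phases, the design is fixed. If $a_t$ are the ridge weights for predicting at $x$, then

$$V(x)=\Big\|k(x,\cdot)-\sum_ta_tk(X_t,\cdot)\Big\|_k^2+\rho\sum_ta_t^2.$$

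The prediction thus has bias at most $\sqrt{V(x)}$ and Gaussian noise of variance at most $\sigma^2V(x)/\rho$. With probability at least $1-1/T$, all errors in every phase $i$ are at most $C\tau_i$.

Discard the points whose estimates fall more than $2C\tau_i$ below the best estimate. On the event above, the best grid point survives, and every point sampled in phase $i+1$ is within $4C\tau_i$ of it. Summing $T_{i+1}\tau_i$ over the phases proves the bound. ∎

### 4.7 Categorical Search Space: Proof of Corollary 2

Each nondegenerate Cauchy component has spectral density comparable to $\prod_\ell(1+\xi_\ell^2)^{-1}$. Each nondegenerate Gaussian density is at most a constant multiple of this product. Hence $k_{gc}$ has product smoothness $1/2$.

The Hamming kernel $k_u$ is a product of factors $1+a\,\mathbf 1\{x_u^{(i)}=x_u'^{(i)}\}$ with $a\ge0$. Since $\mathcal X_u$ is finite, $1\preceq k_u\preceq C\,\mathbf 1\{x_u=x_u'\}$. For every $\lambda\in[0,1]$, it follows that

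$$k_{gc}\preceq k\preceq C\,\mathbf 1\{x_u=x_u'\}(k_{gc}+1).$$

Constants belong to the RKHS of $k_{gc}$ on the cube, so $1\preceq Ck_{gc}$. These inequalities give (A1) and (A2) with $\nu=1/2$. The condition in Theorem 1(a) becomes $d>3$, and the corollary follows. ∎
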